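# Three Exponents for the Average Temporal Path Length: Streaming Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of approximating the average length of optimal temporal paths within a multiplicative factor. This quantity controls the sample size of Cruciani's MANTRA, which estimates it with additive error $\varepsilon D/\zeta$, where $D$ is the temporal diameter and $\zeta$ is the connectivity rate. Consider algorithms with $S$ bits of memory that make $p$ forward or backward passes over the time-ordered edges of an $n$-node temporal graph. For $2\le\alpha\le n/\log^2 n$, we prove unconditionally that an $\alpha$-approximation requires $pS=\tilde\Omega(n(n/\alpha)^{\gamma})$, even when $\zeta=1$. The exponent $\gamma$ is $1/2$ for shortest paths, $1/3$ for shortest-foremost paths, and $3/4$ for prefix-foremost paths. We give constant-pass algorithms that match the first two bounds, up to logarithmic factors, on all temporal graphs. They match the third on graphs with $O(n)$ vertex appearances, a class that contains our hard instances. On sparse graphs, all three algorithms give a $(1\pm\varepsilon)$-approximation in truly subquadratic time for fixed $\varepsilon$, whatever the values of $D$ and $\zeta$.

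## 1 Introduction

The average distance is one of the first statistics computed on a network. In a connected undirected graph it is easy to approximate, because the triangle inequality prevents a few distant pairs from hiding among many close ones. Temporal graphs have no such inequality, since two time-respecting paths need not concatenate. They also have several notions of optimal path, each with its own average.

Cruciani [9] gave these averages an algorithmic role. His framework MANTRA approximates temporal betweenness for shortest (sh), shortest-foremost (sfm) and prefix-foremost (pfm) paths, with a sample size that depends on the average path length. He estimates this average by running temporal traversals from $O(\varepsilon^{-2}\log n)$ uniformly random seeds, with additive error $\varepsilon D/\zeta$ for all three criteria. However, $D$ can be linear in $n$ while the average is constant, and $\zeta$ is as low as $0.008$ in the data sets of [9]. Exact computation takes $n$ traversals. We ask how far the guarantee can be improved between these two extremes.

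*Contributions.*

(1) We prove unconditional lower bounds for every algorithm that scans the edge list, in either direction and any number of times (Section 4). They also bound the number of traversals made by any adaptive algorithm that sees the graph only through traversals.

(2) We give matching algorithms, which replace uniform seeds by weighted ones (Section 5). For a constant approximation factor, and up to logarithmic factors, the results are as follows. Here $m$ is the number of temporal edges and $M$ is the number of vertex appearances.

| Criterion | Lower bound on passes × memory | Memory in $O(1)$ passes | Running time |
|---|---|---|---|
| sfm | $n^{4/3}$ | $n^{4/3}$ | $m\,n^{1/3}$ |
| sh | $n^{3/2}$ | $n^{3/2}$ | $m\,n^{1/2}$ |
| pfm | $n^{7/4}$, already for $M\le4n$ | $n^{7/4}(M/n)^{1/4}$ | $m\,n^{3/4}(M/n)^{1/4}$ |

In particular, with $\tilde O(n)$ memory the optimal number of passes is $\tilde\Theta(n^{1/2})$ for sh and $\tilde\Theta(n^{1/3})$ for sfm.

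(3) We show that the sh diameter admits no such saving. As a consequence, the diameter clause of [9, Theorem 4] cannot hold as stated (Section 4.3).

We claim no time lower bound for algorithms with random access to the whole graph. Proofs are collected in the appendix.

## 2 Related Work

Buß et al. [4] studied betweenness under the three criteria. Wu et al. [17] compute optimal temporal paths by scanning the sorted edge list, and Brunelli et al. [3] count them in linear time per source. Together with [9], these exact methods give the best previous guarantees for our problem that we know of.

Known hardness results concern the maximum distance. Calamai et al. [5] treat temporal diameters under the Strong Exponential Time Hypothesis, and [2,14] treat the largest finite distance in a static digraph. Recent preprints report that the Exponential Time Hypothesis is false (see [13]), and we use no hypothesis of this kind. Polynomial lower bounds on the number of streaming passes were proved for other graph problems by Assadi et al. [1].

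Our algorithms use several known ideas. Minimum-rank sampling is due to Cohen [6], and Crescenzi et al. [8] applied such sketches to temporal graphs. Cohen et al. [7] used it to estimate average distances to reachable nodes in digraphs, without a worst-case guarantee. Woodruff and Zhang [16] estimate norms of a matrix product by estimating all rows roughly and then sampling rows by weight. Our sh algorithm follows their scheme, and Gopalan et al. [11] obtain a related square-root saving. Our sfm algorithm also samples nodes to hit long paths [15], and uses the fact that one long path forces many long distances [10].

To our knowledge, the three lower bound constructions and the pfm algorithm are new.

## 3 Preliminaries

**Temporal Graphs and Optimal Paths.** A temporal graph $\mathcal G=(V,\mathcal E)$ has $n$ nodes, none isolated, and $m$ directed edges $(u,v,t)$ with $u\ne v$. Times are positive integers bounded by a polynomial in $n$. A *vertex appearance* is a pair $(v,t)$ such that some edge enters $v$ at time $t$. Let $M$ be the number of appearances, or $n$ if that is larger.

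A temporal path has distinct nodes and strictly increasing times. Its length is its number of edges. Let $a_s(v)$ be the earliest arrival time at $v$ from $s$, with $a_s(s)=0$. A temporal path from $s$ to $z$ is:

- *shortest* if it has minimum length;
- *shortest-foremost* if it has minimum length among the paths arriving at time $a_s(z)$;
- *prefix-foremost* if it enters each of its nodes $v\ne s$ at time $a_s(v)$.

An edge $(u,v,t)$ is *tight* for $s$ if $a_s(u)<t=a_s(v)$. The tight edges form an acyclic graph without parallel edges, whose paths we call *tight paths*. The pfm paths from $s$ are exactly the tight paths that start at $s$.

**Characteristic Quantities.** Fix a criterion $(\star)\in\{\mathrm{sh},\mathrm{sfm},\mathrm{pfm}\}$. Let $R_s$ be the set of nodes other than $s$ that are reachable from $s$. For $z\in R_s$, let $\lambda(s,z)$ be the mean length of the $(\star)$-optimal paths from $s$ to $z$. For other $z$, let $\lambda(s,z)=0$. Define

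$$r_s=\sum_z\lambda(s,z),\qquad \Lambda=\sum_s r_s,\qquad P=\sum_s|R_s|.$$

The *average temporal path length* is $\Psi=\Lambda/P$, and the *connectivity rate* is $\zeta=P/(n(n-1))$. The parameter $\rho$ of [9], the sum of all normalized betweenness values, counts internal nodes and equals $\zeta(\Psi-1)$.

Let $D_s$ be the largest length of an optimal path from $s$. The *temporal diameter* is $D=\max_s D_s$. Note that $|R_s|\le r_s\le |R_s|D_s$.

An *$\alpha$-approximation* of $x$ is a value that lies in $[x/\alpha,x]$ with probability at least $2/3$. Logarithms are binary, $n$ is sufficiently large, and $\tilde O,\tilde\Omega$ hide powers of $\log n$. We write $C$ for a large constant and "w.h.p." for probability $1-O(1/n)$.

**Edge Streams and Traversals.** The edges are listed in order of time. A *pass* reads the list forward or backward. A *traversal* is any one-pass procedure with $\tilde O(n)$ bits of memory. Several traversals can share one pass. The following two are standard.

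**Lemma 1.** *Each of the following is a traversal that runs in time $\tilde O(m)$.*

1. *(Forward.) Given $s$, compute $|R_s|$ and $r_s$. For pfm, $r_s$ has relative error at most $n^{-10}$.*
2. *(Backward.) Given distinct ranks on $V$, compute for every $s$ the node $z$ of least rank in $R_s\cup\{s\}$, together with $a_s(z)$ and the sh and sfm values of $\lambda(s,z)$.*

Giving the least rank to a chosen node $v$ yields $a_s(v)$, and the sh and sfm values of $\lambda(s,v)$, for all sources $s$ at once.

**The Tribes Function.** Alice holds $X_1,\dots,X_K\subseteq[N]$ and Bob holds $Y_1,\dots,Y_K\subseteq[N]$. The function $\mathrm{Tribes}_{K,N}$ equals $1$ if $X_i\cap Y_i\neq\emptyset$ for every $i$.

**Theorem 1 (Jayram, Kumar and Sivakumar [12]).** *Every randomized protocol that computes $\mathrm{Tribes}_{N,N}$ with error at most $1/3$ communicates $\Omega(N^2)$ bits.*

If $K$ divides $N$, then $\mathrm{Tribes}_{N,N}$ is the conjunction of $N/K$ instances of $\mathrm{Tribes}_{K,N}$. Solving each instance $O(\log N)$ times and taking majorities shows that $\mathrm{Tribes}_{K,N}$ needs $\Omega(KN/\log N)$ bits.

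## 4 Lower Bounds for the Characteristic Quantities

Let $\gamma=1/2$ for sh, $\gamma=1/3$ for sfm, and $\gamma=3/4$ for pfm.

**Theorem 2.** *Let $2\le\alpha\le n/\log^2n$. If an algorithm computes an $\alpha$-approximation of $\Psi$ or of $\rho$ with $p$ passes and $S$ bits of memory, then*

$$pS=\Omega\!\left(\frac{n\,(n/\alpha)^{\gamma}}{\log^2 n}\right).$$

*This holds even on temporal graphs with $\zeta=1$ and $M\le4n$.*

### 4.1 The common frame

Let $K\le N$ be powers of two and let $B=N/K$. The *frame* has nodes $x_1,\dots,x_K$, $e_1,\dots,e_N$ and $z_1,\dots,z_K$. For each $i\in[K]$ it also has $B$ *emitters of class $i$*, each with an edge to $x_i$ at time $3$. The Tribes instance is encoded by the edges

$$(x_i,e_f,4)\ \text{ for } f\in X_i,\qquad (e_f,z_i,5)\ \text{ for } f\in Y_i,\qquad (x_i,z_j,5)\ \text{ for } i\ne j.$$

An emitter of class $i$ thus reaches every $z_j$ at time $5$, except that it misses $z_i$ when $X_i\cap Y_i=\emptyset$.

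We attach a *gadget* with $O(N)$ new nodes, some of which may be called *receivers*. Gadget edges enter only gadget nodes and have times in $[6,T-2]$, for a suitable $T$.

Finally, the frame has two hubs.

- The *early hub* has an edge from every other non-emitter at time $1$, and an edge to every other node at time $2$.
- The *late hub* has an edge from every $x_i$ at time $T-1$, and an edge to every other non-receiver at time $T$.

Padding nodes, which have only hub edges, bring the number of nodes to exactly $n=\Theta(N)$.

### 4.2 The three gadgets

Each gadget turns one missed node $z_i$ into a large increase of $\Lambda$.

**Shortest paths.** Add nodes $y_1,\dots,y_K$, a chain $c_1,\dots,c_N$, and $B$ receivers for each $y_j$. For all valid indices, the edges are

$$(z_j,y_j,6),\quad (x_i,c_1,6),\quad (c_f,c_{f+1},6+f),\quad (c_N,y_j,N+6),$$

together with an edge from $y_j$ to each of its receivers at time $N+7$.

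**Shortest-foremost paths.** A shared chain would now be far from every emitter, so each $j$ gets its own chain $c_{j,1},\dots,c_{j,B}$. For all valid indices, the edges are

$$(z_j,c_{j,f},6),\quad (x_i,c_{j,1},7),\quad (c_{j,f},c_{j,f+1},7+f).$$

**Prefix-foremost paths.** Here a shared chain can be hidden in two ways. It can be cut by a layer of nodes that are reached too early, which costs $K$ nodes per cut. Its long paths can also be outnumbered by shorter ones, which reduces the mean length on $\tau^2$ consecutive nodes to about $\tau$. We balance the two by taking

$$\tau=\lceil K^{1/3}\rceil,\qquad J=\tau+\lceil\log(3N^3)\rceil .$$

First build the following acyclic graph.

- *Doubling chain.* Take nodes $q_0,\dots,q_J$. Join $q_{h-1}$ to $q_h$ by two internally disjoint paths of length two. Add $x_i\to q_0$ for all $i$.
- *Spine.* Take chains $c_{b,1}\to\dots\to c_{b,\tau^2}$ for $b\in[B]$, a node $o$, and *gates* $v_{b,j}$ for $0\le b\le B$ and $j\in[K]$. Add the edges $c_{b,\tau^2}\to v_{b,j}\to c_{b+1,1}$, where $c_{0,\tau^2}$ means $q_J$ and $c_{B+1,1}$ means $o$.
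- *Reset edges.* Add $q_h\to c_{b,h\tau+1}$ for $b\in[B]$ and $0\le h<\tau$.
- *Receivers.* Add $N$ receivers, each with an edge from $o$.

Number the gadget nodes $1,2,\dots$ in topological order. Give each edge above the time $6$ plus the number of its head. Finally add the *cut edges* $(z_j,v_{b,j},6)$ for all $b$ and $j$.

**Lemma 2.** *For each criterion, the resulting graph has $\zeta=1$ and $M\le4n$. If $\mathrm{Tribes}_{K,N}=1$ then $\Psi=O(\log N)$. Otherwise $\Psi=\Omega(N/K^{1/\gamma})$.*

### 4.3 Consequences for traversal-based estimation

**Corollary 1.** *Let $2\le\alpha\le n/\log^2 n$. Suppose an algorithm sees the graph only through the results of adaptively chosen traversals. To compute an $\alpha$-approximation of $\Psi$ or $\rho$, it needs $\tilde\Omega((n/\alpha)^\gamma)$ traversals, even if its own time and memory are unlimited.*

**Corollary 2.** *For sh, distinguishing $D\le5$ from $D=\Omega(n)$ requires $pS=\Omega(n^2)$, or $\tilde\Omega(n)$ traversals, even when $\zeta=1$.*

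Theorem 4 of [9] states that $O(\varepsilon^{-2}\log n)$ traversals give $D$ within additive error $\varepsilon/\zeta$. Corollary 2 rules this out. The proof in [9] bounds the error in the fraction of reachable pairs within a given number of hops, and that bound is unaffected.

## 5 Approximation through Weighted Seeds

For $1\le\alpha\le n$, define

$$k(\alpha)=\begin{cases}(n/\alpha)^{1/2}&\text{for sh},\\ (n/\alpha)^{1/3}&\text{for sfm},\\ (n/\alpha)^{3/4}(M/n)^{1/4}&\text{for pfm}.\end{cases}$$

**Theorem 3.** *The following hold on every temporal graph, with two passes for sh and sfm and five passes for pfm.*

1. *For $2\le\alpha\le n$, an $\alpha$-approximation of $\Psi$ can be computed with $\tilde O(n\,k(\alpha))$ bits in time $\tilde O(m\,k(\alpha))$.*
2. *For $1/n\le\varepsilon<1$, a value in $(1\pm\varepsilon)\Psi$ can be computed with probability $2/3$, with $\tilde O(n\,k(1)/\varepsilon^2)$ bits in time $\tilde O(m\,k(1)/\varepsilon^2)$. The same holds for $\rho$ if $\Psi\ge2$.*

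*For sh and sfm and any $2\le p\le k(\alpha)$, the memory in part 1 drops to $\tilde O(n\,k(\alpha)/p)$ if $p$ passes are allowed.*

### 5.1 The estimator

Numbers $(w_s)_{s\in V}$ are *$\kappa$-weights* if $r_s\le w_s\le\kappa r_s$ for all $s$.

Let $d_s=|R_s|+1$. The minimum of $d_s$ independent exponential ranks of rate one is exponential of rate $d_s$. As in [6], averaging these minima over $O(\log n)$ backward traversals gives, w.h.p., estimates $\tilde d_s\in[d_s,2d_s]$ for all $s$. We reset $\tilde d_s=0$ if $s$ has no outgoing edge. Then

$$|R_s|\le\tilde d_s\le4|R_s|\le 4r_s. \tag{1}$$

> **Algorithm 1** (parameters $\alpha\ge1$ and $\varepsilon$)
> 1. Compute the $\tilde d_s$, and $\kappa$-weights $w_s$ with $\kappa=\tilde O(\alpha\,k(\alpha))$. Let $W=\sum_sw_s$.
> 2. Draw $\lceil20\kappa/(\alpha\varepsilon^2)\rceil$ independent seeds, choosing $s$ with probability $w_s/W$. Run a forward traversal from each.
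> 3. Let $\bar Z$ be the mean of $Wr_s/w_s$ over the seeds. Set $\tilde\Lambda=\max\{\bar Z,W/\kappa\}$.
> 4. Obtain $\tilde P$ in the same way, with $|R_s|,\tilde d_s,4,1$ in place of $r_s,w_s,\kappa,\alpha$.
> 5. Return $\tilde\Lambda/\tilde P$.

**Lemma 3.** *Given $\kappa$-weights, with probability at least $0.95$ we have $\min\{1-\varepsilon,1/\alpha\}\,\Lambda\le\tilde\Lambda\le20\Lambda$. If $\alpha=1$, then $\tilde\Lambda\in(1\pm\varepsilon)\Lambda$ with the same probability.*

It remains to compute the weights. From now on $k=k(\alpha)$.

### 5.2 Weights for shortest and shortest-foremost paths

A backward traversal with random ranks shows every source its distance to one uniformly random reachable target. This suffices for sh. For sfm, a source with one distant target has many distant targets, so a few random targets reveal all such sources.

**Lemma 4.** *For sh and sfm, $\tilde O(k)$ non-adaptive backward traversals compute, w.h.p., $\kappa$-weights with $\kappa=O(\alpha k\log n)$.*

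### 5.3 Weights for prefix-foremost paths

For pfm, the backward traversal gives arrival times but no path counts. It can tell whether a path is tight, but not how much that path contributes to a mean. The next lemma shows that a long tight path forces a large contribution regardless of the counts. The reset edges of Section 4.2 show that the lemma is sharp up to logarithmic factors.

**Lemma 5.** *Let $\beta\ge1$ be an integer. Every path with $5\beta^2$ nodes that is tight for $s$ contains at least $\beta^2$ nodes $v$ with $\lambda(s,v)\ge\beta/\log n$.*

We look for such paths in short intervals of time. Number the vertex appearances in order of time. The *position* of $v\in R_s$ is the number of the appearance $(v,a_s(v))$. Positions increase strictly along tight paths.

For $0\le i\le\lceil\log M\rceil$, the *windows of level $i$* are the intervals $(b2^i,(b+2)2^i]$ for integers $0\le b<M/2^i$. Let $\ell=5\beta^2$. A window is *good for $s$* if it contains the positions of all nodes of some tight path with $\ell$ nodes. Let $g_s$ be the number of good windows over all levels.

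**Lemma 6.** *For every $s$ we have $r_s=\Omega(g_s\beta^3/\log^2n)$. If $D_s\ge\ell$, then $g_s\ge D_s/(6\ell)$.*

Thus $g_s$ bounds $r_s$ from both sides when $D_s$ is large. The windows do not depend on $s$, so one sample of windows estimates $g_s$ for all sources.

**Lemma 7.** *For pfm, $\kappa$-weights with $\kappa=O(\alpha k\log^2n)$ can be computed with probability at least $0.95$, in four passes, with $\tilde O(nk)$ bits and in time $\tilde O(mk)$.*

## 6 Conclusions

In the edge-stream model, a multiplicative guarantee on the average temporal path length is polynomially more expensive than the additive guarantee of [9]. The price depends on the optimality criterion. We determined it up to logarithmic factors for sh and sfm, and for pfm when $M=O(n)$.

Two questions remain for pfm. The first is whether the factor $(M/n)^{1/4}$ is necessary. The second is whether the memory can be reduced to $\tilde O(n)$ with proportionally more passes. We have not evaluated the algorithms experimentally.

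# Appendix

## A Missing proofs

**Proof of Lemma 1.** We keep $O(1)$ values per node. Updates caused by edges of equal time are buffered and committed when the time changes, which enforces strictly increasing times. Deleting a closed subwalk shortens a walk without delaying it, so sh and sfm may be optimized over walks.

*Forward.* For sh and sfm, maintain the least length of a walk from $s$ to each node, using the edges read so far. Its final value is the sh length, and its first finite committed value is the sfm length.

For pfm, maintain $a_s(v)$, the number $\sigma(v)$ of tight paths from $s$ to $v$, and their total length $\omega(v)$. A tight edge $(u,v,t)$ adds $\sigma(u)$ to $\sigma(v)$ and $\omega(u)+\sigma(u)$ to $\omega(v)$. Then $\lambda(s,v)=\omega(v)/\sigma(v)$. These numbers are at most $n2^n$ and arise from $O(m)$ additions of non-negative terms. Floating-point numbers with $O(\log n)$ bits therefore give the stated precision. This error is negligible for $\varepsilon\ge1/n$, and we ignore it below.

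*Backward.* For each $u$, consider the non-empty walks from $u$ that use the edges read so far. Maintain the lexicographically least triple (rank of endpoint, arrival time, length) and the least pair (rank of endpoint, length) over these walks. An edge $(u,v,t)$ offers to $u$ the key of the one-edge walk, and the committed key of $v$ with its length increased by one. This is correct because increasing all lengths by one preserves the order of keys.

If the final rank stored at $s$ is smaller than the rank of $s$, the keys give $z$ and the required values. Otherwise $z=s$. ∎

**Proof of Lemma 2.** Every node is entered at no more than four distinct times, so $M\le4n$.

A non-emitter reaches every node by time $2$. Hence all its optimal paths have length at most $2$, under every criterion.

An emitter $s$ starts at time $3$, so it cannot use the edges at times $1$ and $2$. It reaches all non-receivers through the late hub, and we see below that it reaches all receivers. Thus $\zeta=1$ and $\Psi=\Theta(\Lambda/N^2)$. It reaches each frame node either by time $5$ or only through the late hub, so $\lambda(s,\cdot)\le3$ on the frame.

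It remains to consider gadget nodes as targets of emitters. When Tribes is $0$, fix $i$ with $X_i\cap Y_i=\emptyset$.

*Shortest paths.* Non-receivers are within three edges of $s$ through the late hub. A receiver of $y_j$ is within five edges if $s$ reaches $z_j$ at time $5$. Otherwise the only path to it runs along the whole chain and has length $N+3$.

So Tribes $=1$ gives $D\le5$. If Tribes $=0$, the $B$ emitters of class $i$ and the $B$ receivers of $y_i$ give $\Lambda\ge B^2N=N^3/K^2$.

*Shortest-foremost paths.* If Tribes $=1$, every chain node is reached at time $6$, hence with at most four edges.

If Tribes $=0$, an emitter of class $i$ first reaches $c_{i,f}$ along the chain, with $f+1$ edges. Thus $\Lambda\ge B\cdot B^2/2=N^3/(2K^3)$.

*Prefix-foremost paths.* The gadget has $O(J+BK+B\tau^2+N)=O(N)$ nodes. Call the gate $v_{b,j}$ *cut* if $s$ reaches $z_j$ at time $5$. A cut gate is reached at time $6$, and its cut edge is its only tight incoming edge.

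By induction on the topological order, every other gadget node is first reached at time $6$ plus its number. All gadget edges entering it from other gadget nodes are tight. So is the edge to $q_0$ from the node $x_{i'}$, where $i'$ is the class of $s$. No other edge entering such a node is tight. Consequently:

- There are $2^h$ tight paths from $s$ to $q_h$, each of length $2h+2$.
- There are at most $K(N+1)\le2N^2$ tight paths from $s$ to the cut gates of one layer, each of length at most $4$.

Suppose that Tribes $=1$. Then all gates are cut. Hence $\lambda(s,\cdot)\le6$ on the gates, on $o$ and on the receivers. On the doubling chain, $\lambda(s,\cdot)\le2J+2$.

Consider $c_{b,f}$ with $h\tau<f\le(h+1)\tau$. For each $h'\le h$, exactly $2^{h'}$ tight paths reach it through the reset edge from $q_{h'}$. Their length is

$$2h'+2+f-h'\tau\le(h-h'+3)\tau .$$

At most $2N^2$ further paths come from the preceding gates, each of length at most $4+(h+1)\tau$. There are at least $2^h$ paths in total, so

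$$\lambda(s,c_{b,f})\le\sum_{h'\le h}2^{h'-h}(h-h'+3)\tau+\min\{1,2N^22^{-h}\}\big(4+(h+1)\tau\big)=O(\tau\log N).$$

Since $\tau^3\le8K$, we get $r_s=O(N+J^2+B\tau^3\log N)=O(N\log N)$. Hence $\Psi=O(\log N)$.

Now suppose that Tribes $=0$, and let $s$ have class $i$. The only uncut gate of layer $b$ is $v_{b,i}$, so every spine node has exactly one tight path to $o$. Therefore exactly $2^J$ tight paths from $s$ to $o$ pass through $q_J$, and each has length at least $B\tau^2$.

Every other tight path from $s$ to $o$ enters the spine by a cut edge or a reset edge. The number of these paths is at most

$$(B+1)\,2N^2+B\,2^\tau\le3N^32^\tau\le2^J.$$

So $\lambda(s,\cdot)\ge B\tau^2/2$ on all $N$ receivers. Summing over the $B$ emitters of class $i$ gives $\Lambda\ge NB^2\tau^2/2\ge N^3/(2K^{4/3})$. ∎

**Proof of Theorem 2.** Choose a power of two $N=\Theta(n)$ for which the construction has at most $n$ nodes before padding. By Lemma 2 there are constants $c_1\ge1\ge c_2>0$ such that $\Psi\le c_1\log N$ when Tribes $=1$, and $\Psi\ge c_2N/K^{1/\gamma}$ otherwise.

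Let $K$ be the largest power of two with $c_2N/K^{1/\gamma}\ge2\alpha c_1\log N$. It exists because $\alpha\le n/\log^2n$, and $K=\Theta((n/(\alpha\log n))^\gamma)$. An $\alpha$-approximation of $\Psi$, or of $\rho=\Psi-1$, then exceeds $c_1\log N$ exactly when Tribes $=0$.

Alice knows all edges with time at most $4$, and Bob knows all later edges. They simulate a pass in either direction by sending the memory contents at most twice. This computes $\mathrm{Tribes}_{K,N}$ with $O(pS)$ bits. Hence $pS=\Omega(KN/\log N)$, which implies the claim. ∎

**Proof of Corollary 1.** Use the same instances. Both players run the algorithm with shared randomness. To simulate a traversal, the player who starts it sends its memory to the other, who finishes it and sends back the result. Each traversal costs $\tilde O(n)$ bits, so $\tilde\Omega(K)$ traversals are needed. ∎

**Proof of Corollary 2.** Use the sh gadget with $K=N$. By the proof of Lemma 2, $D\le5$ if Tribes $=1$, and $D\ge N+3$ otherwise. Apply Theorem 1 with either of the two simulations above. ∎

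**Proof of Lemma 3.** The value $Z=Wr_s/w_s$ of one seed lies in $[0,W]$ and has mean $\Lambda$. Hence $\mathrm{Var}(Z)\le W\Lambda$. Also $W/\kappa\le\Lambda$.

Suppose that $W/\kappa\le\Lambda/\alpha$, which always holds when $\alpha=1$. Then $\mathrm{Var}(\bar Z)\le\varepsilon^2\Lambda^2/20$. By Chebyshev's inequality, $\bar Z$ lies in $(1\pm\varepsilon)\Lambda$ with probability at least $0.95$, and then so does $\tilde\Lambda$.

Otherwise $\tilde\Lambda\ge W/\kappa>\Lambda/\alpha$. By Markov's inequality, $\tilde\Lambda\le20\Lambda$ with probability at least $0.95$. ∎

**Proof of Lemma 4.** Sources without outgoing edges get weight $0$. Let $L=n$ for sh and $L=n/k$ for sfm. In both cases $L/k=\alpha k$.

Run $\lceil k\rceil$ backward traversals with independent uniformly random rankings. Each gives every source $s$ a uniform node $z$ of $R_s\cup\{s\}$. Let $U_s$ be the mean of $\min\{\lambda(s,z),L\}$ over these traversals, and let $\mu_s$ be its expectation. Then $d_s\mu_s\le r_s$, with equality if $D_s\le L$.

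Put $\Delta=CL\log n/k$. By the Chernoff bound, w.h.p. $|U_s-\mu_s|\le\mu_s/2+\Delta$ for all $s$. Therefore

$$\mu_s\le2(U_s+\Delta)\le3\mu_s+4\Delta .$$

Set $w'_s=2\tilde d_s(U_s+\Delta)$. By (1) and $\tilde d_s\le2d_s$, we have $w_s'\le(6+16\Delta)r_s$ for all $s$. Moreover $w'_s\ge r_s$ whenever $D_s\le L$. For sh this condition always holds, and we are done.

For sfm, let $s=v_0,\dots,v_{D_s}$ be a longest optimal path from $s$. We claim that $\lambda(s,v_i)\ge i$. An sfm path to $v_i$ arrives no later than our path does. If it were shorter than $i$, substituting it for the prefix would give a shorter walk to $v_{D_s}$ with the same arrival time, a contradiction. It follows that $r_s\ge D_s^2/2$, and that at least $D_s/2$ nodes $z$ have $\lambda(s,z)\ge D_s/2$.

Sample $\lceil Ck\log n\rceil$ uniform targets and run a backward traversal for each. Let $\hat D_s\le D_s$ be the largest value of $\lambda(s,z)$ over these targets. W.h.p., $\hat D_s\ge D_s/2$ for every $s$ with $D_s>L=n/k$. Set

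$$w_s=w'_s+2n\hat D_s\cdot\mathbf 1[\hat D_s\ge L/2].$$

If $D_s>L$, the second term is at least $nD_s\ge r_s$. Whenever the second term is non-zero, we have $D_s\ge L/2$, so that term is at most $2nD_s\le(4n/D_s)r_s\le8kr_s$. ∎

**Proof of Lemma 5.** Let $\sigma(v)$ be the number of tight paths from $s$ to $v$. It is non-decreasing along tight edges. We use two lower bounds on $\lambda(s,v)$.

First, encode a tight path from $s$ to $v$ by listing its nodes backward, omitting $v$. This is a prefix-free code over an alphabet of size $n$, because $s$ occurs exactly at the end of each word. The length of a word is the length of its path. The entropy bound for prefix-free codes, applied to the uniform distribution, gives

$$\lambda(s,v)\ge\log\sigma(v)/\log n. \tag{2}$$

Second, suppose a tight path of length $i$ leads from $u$ to $v$. Then at least $\sigma(u)$ tight paths from $s$ to $v$ have length at least $i$, so

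$$\lambda(s,v)\ge i\,\sigma(u)/\sigma(v). \tag{3}$$

Let the given path be $v_0,\dots,v_{5\beta^2-1}$. If $\sigma(v_{4\beta^2})\ge2^\beta$, its last $\beta^2$ nodes satisfy the claim by (2).

Otherwise, split its first $4\beta^2$ edges into $2\beta$ stretches of $2\beta$ edges each. Fewer than $\beta$ stretches multiply $\sigma$ by at least two. In each of the other stretches, the last $\beta$ nodes have $\lambda(s,\cdot)\ge\beta/2$ by (3). This gives at least $\beta^2$ distinct nodes. ∎

**Proof of Lemma 6.** Group the windows by level and by the parity of $b$. This gives $O(\log n)$ families of pairwise disjoint windows, one of which contains $\Omega(g_s/\log n)$ good windows. By Lemma 5, the nodes with positions in one good window contribute at least $\beta^3/\log n$ to $r_s$. Each node has only one position, so these contributions add. This proves the first claim.

For the second claim, take a tight path of length $D_s$ from $s$ and remove $s$. What remains contains $\lfloor D_s/\ell\rfloor\ge D_s/(2\ell)$ disjoint pieces of $\ell$ consecutive nodes. The pieces span pairwise disjoint intervals of positions.

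A piece whose interval has size in $(2^{i-1},2^i]$ lies in some window of level $i$. Assign it to that window, which is then good. A window of level $i$ has $2^{i+1}$ positions, so it is assigned at most three pieces. ∎

**Proof of Lemma 7.** The first pass computes $M$. Let $L=\alpha k=(\alpha Mn^2)^{1/4}\ge n^{3/4}$. If $L\ge n$, then $w_s=n\tilde d_s$ gives $4L$-weights by (1).

Otherwise let $\beta=\lceil n/L\rceil\le2n/L$, so that $\ell=5\beta^2\le20\sqrt n\le L$. Put

$$\theta=L/(6\ell),\qquad \pi=\min\{1,C\log n/\theta\}.$$

Sample each window independently with probability $\pi$. Let $\hat g_s$ be the number of sampled windows that are good for $s$, divided by $\pi$. By the Chernoff bound, w.h.p.

$$|\hat g_s-g_s|\le\tfrac14\max\{g_s,\theta\}\quad\text{for all } s. \tag{4}$$

Set

$$w_s=L\tilde d_s+8n\ell\,\hat g_s\cdot\mathbf 1[\hat g_s\ge3\theta/4].$$

*Lower bound on $w_s$.* If $D_s\le L$, the first term is at least $r_s$. If $D_s>L$, Lemma 6 gives $g_s\ge D_s/(6\ell)\ge\theta$. By (4), $\hat g_s\ge3g_s/4\ge3\theta/4$. The second term is then at least $6n\ell g_s\ge nD_s\ge r_s$.

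*Upper bound on $w_s$.* The first term is at most $4Lr_s$. If the second term is non-zero, (4) gives $g_s\ge\theta/2$ and then $\hat g_s\le3g_s/2$. By Lemma 6, the second term is at most

$$60\,n\beta^2g_s=O\!\left(\frac{n\log^2n}{\beta}\right)r_s=O(L\log^2n)\,r_s .$$

*Implementation.* Let $A$ be the total size of the sampled windows. Each level has total size $O(M)$, so

$$\mathbf E[A]=O(\pi M\log n)=\tilde O(M\ell/L)=\tilde O(Mn^2/L^3)=\tilde O(k).$$

The second pass numbers the appearances and records those that lie in sampled windows. It recognizes a new appearance by storing the last time at which each node was entered.

The third pass runs backward. It computes the $\tilde d_s$, and it computes $a_s(v)$ for every recorded node $v$ and every $s$. This takes at most $A+O(\log n)$ traversals.

The fourth pass runs forward. For each sampled window, each source $s$, and each node whose position lies in the window, it maintains a counter. The counter holds the largest number of nodes on a tight path inside the window that ends at that node, and it starts at one.

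When an edge $(u,v,t)$ is read, we consider every source $s$ and every sampled window containing the appearance $(v,t)$. The stored arrival times tell whether the edge is tight and both endpoints have positions in the window. If so, we raise the counter of $v$ to at least the counter of $u$ plus one. The counter of $u$ is already final, since $a_s(u)<t$. A window is good for $s$ exactly when one of its counters for $s$ reaches $\ell$.

Each appearance lies in $O(\log n)$ windows, so this pass takes expected time $\tilde O(m+\pi mn+nk)$. This is $\tilde O(mk)$ because $\pi n\le\pi M=\tilde O(k)$. The total memory is $\tilde O(n(A+1))$ bits.

We abort if the memory or the time exceeds $100$ times the bound on its expectation. By Markov's inequality this happens with probability at most $0.02$. ∎

**Proof of Theorem 3.** Step 1 of Algorithm 1 is provided by Lemma 4 or Lemma 7. The remaining steps use $\tilde O(k/\varepsilon^2)$ forward traversals, which share one further pass. By those lemmas and two applications of Lemma 3, all steps succeed with probability at least $0.85-o(1)$.

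For part 2, run Algorithm 1 with parameters $1$ and $\varepsilon/3$. Then $\tilde\Lambda/\tilde P\in(1\pm\varepsilon)\Psi$. Recall that $\rho=(\Lambda-P)/(n(n-1))$. The error of $\tilde\Lambda-\tilde P$ is at most $\frac\varepsilon3(\Lambda+P)$, which is at most $\varepsilon(\Lambda-P)$ when $\Psi\ge2$.

For part 1 with $\alpha\le200$, apply part 2 with $\varepsilon=1/3$ and multiply the result by $3/4$. For $\alpha>200$, run Algorithm 1 with parameters $\alpha/100$ and $1/2$. Its output lies in $[200\Psi/(3\alpha),\,40\Psi]$, so dividing by $40$ gives an $\alpha$-approximation. In both cases $k$ changes only by a constant factor.

For sh and sfm, the traversals within each of the two passes are independent of one another. Their results enter only through $O(n)$ running sums and maxima. Spreading each group over $\lfloor p/2\rfloor$ passes gives the final claim. ∎
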